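# Identified-Set Geometry of Top-$K$ Censoring under a Known Output Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

A top-$K$ API hides $V-K$ logits, but all of them are linear functions of one hidden state of dimension $d\ll V$. We determine how far an attacker who knows the output layer can improve on the recovery limits of Nie et al. (2026), which treat the hidden logits as free. We consider Gaussian output layers, polynomial vocabularies and $1\ll K\ll d/\log\log d$. The total-variation diameter does not improve to first order. At the logit scale where both head and tail carry mass, the minimax KL risk is asymptotically
$$\Big(\frac1{\log(V/K)}+\frac{2K}{d}\Big)^{-1},$$
multiplied by the tail mass if the API returns normalized log-probabilities. Knowing the output layer therefore reduces the risk by the factor $K_*/(K+K_*)$, where $K_*=d/(2\log(V/d))$. The lower bound applies to computationally unbounded attackers. The reduction is attained by averaging the embeddings of the revealed tokens.

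## 1 Introduction

Providers of language models commonly release the scores of only the $K$ most likely next tokens. What this conceals depends on what the attacker already knows, and the output layer is a poorly kept secret. A fine-tuned model may inherit it from a public base model, and it has been extracted from production APIs (Carlini et al., 2024). How much of the censored distribution stays hidden once this matrix is known?

Existing results address the two ends of this question. Nie et al. (2026) let each censored logit take any value below the threshold. They find the TV diameter $U_K$ of the resulting identified set and bound its minimax KL risk. They leave open how far low-rank structure can lower these limits. At the other end, $d+1$ scores generically determine the hidden state, while fewer do not (Finlayson et al., 2024; Khanbayov and Kurban, 2026). Deployed values of $K$ are far below $d$, and a dimension count does not measure the error there.

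**This paper.** We compute the TV diameter and the minimax KL risk between these ends, with sharp constants, for a known Gaussian output layer. To our knowledge, neither was previously known even up to constant factors. The unstructured lower bound does not carry over, because its extremal distributions need not come from any hidden state.

**Contributions.**

1. **The TV diameter cannot be improved** (§3). Both diameter formulas of Nie et al. remain asymptotically exact, although the identified set now has dimension about $d$ instead of $V-K$.
2. **Sharp minimax KL risk** (§4.1). When both head and tail carry mass, the output layer reduces the risk by the factor $K_*/(K+K_*)$ in both access models. For $K\gg K_*$, the risk per unit of tail mass is $d/(2K)$, whatever the vocabulary size.
3. **Other logit scales** (§4.2). For flatter and for more peaked teachers, the risk under normalized access has the same order per unit of tail mass. For flatter teachers we also find the constant.

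Thus the output layer starts to help at $K\approx K_*$, a logarithmic factor below the threshold for exact identification. The TV diameter does not register this change.

## 2 Related Work

**Model extraction and partial identification.** We use the identified-set framework and the two access models of Nie et al. (2026). Carlini et al. (2024) and Finlayson et al. (2024) recover the column space of the output layer, which is all that our identified sets depend on. The closest work with a known layer is by Khanbayov and Kurban (2026). They restate the threshold $K=d+1$ and measure least-squares reconstruction on both sides of it. Their identification analysis uses the equations from the revealed scores. Ours also uses the $V-K$ inequalities from the censored tokens.

**The softmax bottleneck.** A low-rank output layer restricts the distributions that a model can express (Yang et al., 2018). It still leaves much freedom among the most likely tokens (Basri and Jacobs, 2026), although long rankings are highly constrained (Finlayson et al., 2026). The scale $K_*$ is familiar from Gaussian polytopes, where it is the largest size at which most vertex subsets span a face (Donoho and Tanner, 2009). These works ask which outputs are feasible. We measure the ambiguity left by an observed output, including when $K\gg K_*$.

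**High-dimensional estimation.** Averaging selected Gaussian vectors is a standard way to estimate a direction (Plan et al., 2017; Pham, 2021). Our risk formula has the form of linear shrinkage in a Gaussian mean model (Pinsker, 1980), although it concerns the worst distribution compatible with one noiseless observation. The proofs borrow moment estimates from the random energy model (Derrida, 1981), Gaussian comparison inequalities, and a counting device for planted models (Achlioptas and Coja-Oghlan, 2008). Lemma 2 is a finite-vocabulary analogue of the entropy bound on the mean that follows from Talagrand's (1996) transport inequality.

## 3 The Identified Set under a Known Output Layer

### 3.1 Observation Model

The attacker knows a matrix $W\in\mathbb R^{V\times d}$ with rows $w_u$. A state $g\in\mathbb R^d$ gives the distribution $p_g=\operatorname{softmax}(Wg)$. The teacher's state $h$ is unknown. Let $A$ be its set of top $K$ tokens, let $v_0$ be the token of rank $K$, and put $\tau(g)=w_{v_0}\cdot g$.

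**Access model.** *Unnormalized access* reveals $A$ and the logits on $A$ up to a common shift. *Normalized access* reveals $A$ and the probabilities on $A$. It therefore also reveals the tail mass $t^*=p_h(A^c)$.

**Definition 1 (Identified sets).** The compatible states are
$$\mathcal C=\{g:\ w_v\cdot g-\tau(g)=w_v\cdot h-\tau(h)\ \ \forall v\in A,\quad w_u\cdot g\le\tau(g)\ \ \forall u\notin A\},$$
$$\mathcal C^{\rm norm}=\{g\in\mathcal C:\ p_g(A^c)=t^*\}.$$
The identified sets $\mathcal S_W$ and $\mathcal S_W^{\rm norm}$ are their images under $g\mapsto p_g$.

### 3.2 Probability-Space Representation

For any $g\in\mathbb R^d$, define
$$H=\sum_{v\in A}e^{w_v\cdot h-\tau(h)},\qquad m(g)=\sum_{u\notin A}e^{w_u\cdot g-\tau(g)},\qquad r_g=p_g(\,\cdot\mid A^c).$$
Note that $H\ge K$. Every $g\in\mathcal C$ has the same conditional distribution on $A$. Its tail mass and tail conditional satisfy
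$$t(g)=\frac{m(g)}{H+m(g)},\qquad r_g(u)\le\frac1{m(g)}.\tag{1}$$

Allowing arbitrary censored logits below the threshold gives the *free* identified sets of Nie et al. The unnormalized one has diameter $U_K=(V-K)/(H+V-K)$. The normalized one has diameter at most $t^*$, with equality when two disjoint tails fit under the cap in (1).

### 3.3 Gaussian Output Layers

Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. Define $\theta$ by $V\bar\Phi(\theta)=K$, and set
$$L=\log\frac VK,\qquad \kappa=\frac d{d+2KL},\qquad K_*=\frac d{2\log(V/d)}.$$

**Standing assumptions.** The rows $w_u$ are independent $N(0,I_d)$ vectors. The state $h$ is fixed independently of $W$ and has Euclidean norm $|h|=\sigma$. As $d\to\infty$:

- $\log V/\log d$ tends to a limit in $(1,\infty)$;
- $K\to\infty$ and $K=o(d/\log\log d)$;
- $\sigma\asymp\theta$.

We write $o_P$ and $O_P$ for bounds in probability, and "w.h.p." for probability tending to one. The theorems also cover Gaussian rows with any mean and any nonsingular covariance $\Gamma$. The mean only shifts all logits equally, and a change of basis replaces $h$ by $\Gamma^{1/2}h$.

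**Definition 2 (Balanced teacher).** The teacher is *balanced* if $\sigma=\theta+O(1)$.

**Remark 1 (Meaning of balance).** Suppose $K\ge d^{c}$ for some $c>0$. A balanced teacher has $t^*=\Phi(\theta-\sigma)+o_P(1)$ by Lemma 1, and $t^*$ decreases with $\sigma$. So the balanced teachers are exactly those whose tail mass stays away from both $0$ and $1$. For comparison, Nie et al. report a mean tail mass of $0.176$ at $K=20$.

### 3.4 TV Diameter

**Theorem 1 (TV diameter).** We have $\operatorname{diam}_{\rm TV}(\mathcal S_W^{\rm norm})=(1-o_P(1))\,t^*$. If $\sigma\le\theta+O(1)$, then also $\operatorname{diam}_{\rm TV}(\mathcal S_W)=(1-o_P(1))\,U_K$.

*Proof sketch (full proof in Appendix A.5).* The states with the teacher's norm and head logits form a sphere of dimension $d-K-1$. A fraction $e^{-O(K+\log V)}$ of this sphere satisfies all the censoring inequalities. By concentration of measure, a set this large contains states with almost disjoint tails. A small correction matches the tail mass exactly. Under unnormalized access, a different correction raises the tail mass to nearly one. ∎

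## 4 Minimax Recovery and Other Logit Scales

### 4.1 Minimax KL Recovery

Define
$$R_W=\inf_q\sup_{p\in\mathcal S_W}\mathrm{KL}(p\|q),$$
where $q$ ranges over all distributions on the vocabulary. Define $R_W^{\rm norm}$ in the same way. Let $R_{\rm free}$ and $R_{\rm free}^{\rm norm}$ be the corresponding risks over the free sets.

**Theorem 2 (Sharp minimax KL risk).** For a balanced teacher,
$$R_W=\frac{1+o_P(1)}{1/L+2K/d},\qquad R_W^{\rm norm}=\frac{(1+o_P(1))\,t^*}{1/L+2K/d}.$$
Both $R_W/R_{\rm free}$ and $R_W^{\rm norm}/R_{\rm free}^{\rm norm}$ equal $(1+o_P(1))\,K_*/(K+K_*)$.

For $K<d/(\log d)^{5/4}$, a uniform tail attains this risk. For larger $K$ we use the *centroid estimator*. Define $\theta_0$ by $V\bar\Phi(\theta_0)=d\log^2d$, and put
$$\bar w=\frac1K\sum_{v\in A}w_v,\qquad \hat e=\frac{\theta_0\bar w}{|\bar w|^2},\qquad \hat r=\frac1{\lceil\theta_0\rceil+1}\sum_{j=0}^{\lceil\theta_0\rceil}r_{j\hat e}.\tag{2}$$
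The estimate has the observed head conditional and the tail conditional $\hat r$. Its tail mass is $t^*$ under normalized access and $1/2$ otherwise.

*Proof sketch (full proof in Appendix A).*

**Lower bound.** The sphere in the proof of Theorem 1 has squared radius about $2\kappa L$. For any estimate $q$, a variational lower bound on the KL loss is a Lipschitz function on this sphere, with mean at least $(1-o(1))\kappa L$. A subset of measure $e^{-o(d)}$ cannot lie entirely far below that mean.

**Upper bound.** An entropy inequality lets us treat every compatible tail like a Gaussian with some mean $f$. The censoring inequalities confine $f$ to the intersection of two balls, centered at $0$ and at $\bar w$. This intersection lies within distance about $\sqrt{2\kappa L}$ of a multiple of $\hat e$. ∎

**Remark 2 (What the attack uses).** The tail estimate $\hat r$ depends on the observation only through the set $A$. It needs one product of $W$ with a vector. Beyond fixing the head probabilities, the revealed scores give no further first-order gain.

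**Corollary 1 (Critical $K$).** Fix $\alpha\in(0,1)$. For a balanced teacher, the fraction of the free risk removed by knowing $W$ tends to $\alpha$ if and only if $K/K_*\to\alpha/(1-\alpha)$. It tends to zero if and only if $K=o(K_*)$.

### 4.2 Flatter and More Peaked Teachers

**Theorem 3 (General logit scale).** For every $\sigma\asymp\theta$ there is a constant $C$ such that, w.h.p.,
$$(1-o(1))\,t^*\kappa\,\frac{\min(\sigma,\theta)^2}2\le R_W^{\rm norm}\le C\,t^*\kappa L,\qquad R_W\le C\kappa L.$$
In particular, $R_W^{\rm norm}\asymp t^*\min(L,d/K)$.

If $\sigma\le\theta+O(1)$, then $R_W\ge(1-o_P(1))\kappa L$. If in addition $K\ge d/(\log d)^{5/4}$, then $R_W^{\rm norm}=(1+o_P(1))\,t^*\kappa\sigma^2/2$.

## 5 Interpretation

The main teacher of Nie et al. has $d=1024$ and $V=151{,}936$, which gives $K_*\approx102$. The table evaluates the limiting factor at their values of $K$.

| $K$ | 5 | 10 | 20 | 50 | 100 |
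|---|---|---|---|---|---|
| $K_*/(K+K_*)$ | 0.95 | 0.91 | 0.84 | 0.67 | 0.51 |

These are values of an asymptotic formula, not measurements, and the error terms decay only logarithmically. They suggest that the crossover can fall within the range of $K$ used in practice, well before exact identification at $K=1025$.

## 6 Conclusion

For Gaussian output layers, knowing the layer leaves the TV limits of top-$K$ censoring unchanged to first order. For balanced teachers it multiplies the minimax KL risk by $K_*/(K+K_*)$, and no estimator does better. Once $K\gg K_*$, the width of the model determines the remaining risk and the vocabulary size drops out.

**Limitations.** The results concern a single position, and trained output layers are neither Gaussian nor independent of the hidden state. We do not treat bounded $K$ or the range from $d/\log\log d$ to $d$. When $\sigma-\theta\to+\infty$, we determine the normalized risk only up to constants and leave the order of the unnormalized risk open.

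## Appendix A: Full Proofs

### A.1 Notation and Cited Tools

By rotation invariance, take $h=\sigma e_1$. Write $w_u=(x_u,y_u)\in\mathbb R\times\mathbb R^{d-1}$, and let $Y$ have rows $y_u$. Split other vectors as $g=(g_1,g^\perp)$. Put $x_*=x_{v_0}$. The set $A$ depends only on $x$, so it is independent of $Y$. Let $P$ be the orthogonal projection onto $\ker W_A$, where $W_A$ consists of the rows in $A$.

Put $\Delta=\log\log d$. Constants $c,C>0$ may change from line to line. Mills' ratio and the standing assumptions give
$$Ve^{-\theta^2/2}\asymp K\theta,\qquad \theta^2=2L-O(\Delta),\qquad \theta_0^2=2\log(V/d)-O(\Delta),$$
$$L\asymp\log d,\qquad \kappa L=\frac1{1/L+2K/d}\asymp\min(L,d/K)\gg\Delta.$$

For a probability vector $r$ and a state $g$, define
$$\mu=\mu(r)=\sum_ur_uw_u,\qquad D(r)=\sum_ur_u\log(Vr_u),\qquad F(g)=\log\Big(\frac1V\sum_{u\notin A}e^{w_u\cdot g}\Big).$$
For $r$ supported on $A^c$,
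$$\mu\cdot g-D(r)=F(g)-\mathrm{KL}(r\|r_g),\qquad \log\frac V{m(g)}=\tau(g)-F(g).\tag{3}$$

We use four published results.

**(T1) Sudakov–Fernique** (Adler and Taylor, 2007). If two bounded Gaussian processes have equal means, and the increments of the first have no larger variances, then the first has no larger expected supremum.

**(T2) Concentration** (Ledoux, 2001). A 1-Lipschitz function exceeds its mean by more than $t$ with probability at most $e^{-t^2/2}$ under the standard Gaussian measure. On the unit sphere of $\mathbb R^n$, the bound is $2e^{-cnt^2}$.

**(T3) Relative VC inequality** (Anthony and Shawe-Taylor, 1993). Let $\pi_V$ be the empirical measure of $V$ samples from a law $\pi$ on $\mathbb R^d$. Except with probability $4(2V+1)^{d+1}e^{-V\epsilon^2/4}$, every halfspace $S$ satisfies $\pi_V(S)\ge\pi(S)-\epsilon\sqrt{\pi(S)}$.

**(T4) Gordon's min–max theorem, convex form** (Thrampoulidis et al., 2015). Let $\delta$ and $\nu$ range over compact convex sets, and let $\psi(\delta,\nu)$ be continuous and convex–concave. For independent standard Gaussian vectors $\gamma,\gamma'$,
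$$\Pr\big[\min_\delta\max_\nu(\nu^\top Y\delta+\psi)\ge t\big]\le2\Pr\big[\min_\delta\max_\nu(|\delta|\,\gamma\cdot\nu+|\nu|\,\gamma'\cdot\delta+\psi)\ge t\big].$$

For a nonempty closed convex $\mathcal Q\subset\mathbb R^V$ and $\rho>0$, (T4) gives
$$\Pr[\text{no }\delta\text{ has }|\delta|\le\rho\text{ and }Y\delta\in\mathcal Q]\le2\Pr[\operatorname{dist}(\rho\gamma,\mathcal Q)>\rho|\gamma'|].\tag{4}$$
For compact $\mathcal Q$, take $|\delta|\le\rho$, $|\nu|\le1$ and $\psi=-\max_{z\in\mathcal Q}\nu\cdot z$. Evaluate the right side of (T4) at $\delta=-\rho\gamma'/|\gamma'|$ and let $t\downarrow0$. The general case follows by intersecting $\mathcal Q$ with growing balls.

### A.2 Typical Logits and an Entropy Inequality

**Lemma 1 (Typical logits).**

(a) We have $V\bar\Phi(x_*)=(1+o_P(1))K$, $x_*=\theta+o_P(1/\theta)$ and $\sum_{v\in A}(x_v-x_*)^2=O_P(K/\theta^2)$. Also $m(h)\ge cK$ w.h.p.

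(b) For deterministic $0\le\lambda\le\theta+O(1)$, we have $F(\lambda e_1)=\lambda^2/2+\log\Phi(\theta-\lambda)+o_P(1)$. Also $m(\lambda e_1)\asymp K\theta e^{(\theta-\lambda)^2/2}$ w.h.p.

(c) If $\sigma\le\theta+O(1)$, then $H=O_P(K\theta)$. For a balanced teacher with $K\ge d^c$, we have $t^*=\Phi(\theta-\sigma)+o_P(1)$, and $H\asymp K\theta$ w.h.p.

(d) We have $|\bar w|^2=\theta^2+(1+o_P(1))d/K$ and $\max_u|w_u|^2=(1+o_P(1))d$. Also
$$|Pe_1|^2=(1+o_P(1))\kappa,\qquad 1-|Pe_1|^2=(1+o_P(1))(1-\kappa).$$

*Proof.* (a) The variables $\bar\Phi(x_u)$ are uniform. Their $K$-th and $2K$-th order statistics are asymptotic to $K/V$ and $2K/V$. The normal hazard rate near $\theta$ is asymptotic to $\theta$, which gives the first two claims. It also places $K$ censored values within $O(1/\theta)$ of $x_*$, so $m(h)\ge cK$. The sum of squares is w.h.p. at most $\sum_u(x_u-\theta+1/\theta)_+^2$, whose mean is $O(K/\theta^2)$.

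(b) Put $S(y)=\sum_ue^{\lambda x_u}\mathbf 1\{x_u\le y\}$. Then
$$\mathbb ES(y)=Ve^{\lambda^2/2}\Phi(y-\lambda),\qquad \frac{\operatorname{Var}S(y)}{(\mathbb ES(y))^2}\le\frac{e^{\lambda y}}{\mathbb ES(y)}\le\frac{e^{y^2/2}}{V\Phi(y-\lambda)}.$$
At $y=\theta\pm1/\theta$, the last ratio is $O(1/(K\theta))$. The censored sum lies between these two values of $S$ w.h.p. This gives the formula for $F$, and (3) gives the one for $m$.

(c) Since $H$ increases with $\sigma$, it suffices to bound it for a balanced teacher. Markov's inequality gives
$$H\le e^{-\sigma x_*}\sum_ue^{\sigma x_u}=O_P(Ve^{\sigma^2/2-\sigma\theta})=O_P(K\theta).$$
If $K\ge d^c$, use the variance bound with $\lambda=\sigma$ and $y=\theta+\Delta$. The ratio is $d^{o(1)}/K\to0$, and the terms above $y$ have total mean $o(Ve^{\sigma^2/2})$. Hence $\sum_ue^{\sigma x_u}=(1+o_P(1))Ve^{\sigma^2/2}$. Now use (b) and $H=m(h)(1-t^*)/t^*$.

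(d) By (a), $\bar w_1=\theta+O_P(1/\theta)$. Also $K|\bar w^\perp|^2\sim\chi^2_{d-1}$. The claim about row norms follows from (T2) and a union bound. The Sherman–Morrison formula gives
$$|Pe_1|^2=\frac1{1+x_A^\top(Y_AY_A^\top)^{-1}x_A}.$$
Since $K=o(d)$, all eigenvalues of $Y_AY_A^\top$ are $(1+o_P(1))d$. The quadratic form is therefore $(1+o_P(1))\,2KL/d$. ∎

**Lemma 2 (Entropy inequality).** W.h.p., every probability vector $r$ satisfies, with $\xi=4\sqrt d\,\|r\|_2$,
$$D(r)\ge\tfrac12\mu_1^2+\tfrac12(|\mu^\perp|-\xi)_+^2-2\Delta.\tag{5}$$
Consequently, if $\mu\cdot f-D(r)\ge|f|^2/2-E$ for some $f\in\mathbb R^d$ and $E\ge\Delta$, then
$$|\mu-f|^2\le C(E+\xi|f^\perp|+\xi^2),\qquad(\mu_1-f_1)^2\le C(E+|\mu^\perp||f^\perp|).\tag{6}$$

*Proof.* Let $X=\lceil2\sqrt{\log V}\rceil$. W.h.p., all $|x_u|\le X$ and all $|y_u|\le2\sqrt d$. By Markov's inequality, except with probability $(2X+1)/\log d\to0$,
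$$\log\Big(\frac1V\sum_ue^{jx_u}\Big)\le\frac{j^2}2+\Delta\qquad\text{for all integers }|j|\le X.\tag{7}$$
Fix such an $x$. For integers $|j|\le X$ and $0\le k\le2\sqrt d+1$, and for a power of two $b\in[V^{-1/2},1]$, let
$$\Xi=\sup_{\|r\|_2\le b,\ |\nu|=1}\{j\,r\cdot x+k\,r^\top Y\nu-D(r)\}.$$
We have
$$\|r\nu^\top-r'\nu'^\top\|_F^2=\|r-r'\|_2^2+(r\cdot r')|\nu-\nu'|^2\le\|r-r'\|_2^2+b^2|\nu-\nu'|^2.$$
By (T1), replacing $r^\top Y\nu$ with $r\cdot\gamma+b\,\nu\cdot\gamma'$ can only increase $\mathbb E\Xi$. The Gibbs variational formula and Jensen's inequality then give
$$\mathbb E\Xi\le\mathbb E\log\Big(\frac1V\sum_ue^{jx_u+k\gamma_u}\Big)+kb\sqrt d\le\frac{j^2+k^2}2+\Delta+kb\sqrt d.$$
The variable $\Xi$ is $kb$-Lipschitz in $Y$. By (T2), it exceeds its mean by more than $kb\sqrt d$ with probability at most $e^{-d/2}$. Take a union bound over $(j,k,b)$.

Given $r$, choose $b$ with $\|r\|_2\le b<2\|r\|_2$. For all $j,k$ in range,
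$$D(r)\ge j\mu_1-\frac{j^2}2+k(|\mu^\perp|-\xi)-\frac{k^2}2-\Delta.$$
Take the integers nearest to $\mu_1$ and $(|\mu^\perp|-\xi)_+$. Rounding loses at most $1/4$, which proves (5).

For (6), use $(|\mu^\perp|-\xi)_+^2\ge|\mu^\perp|^2-2\xi|\mu^\perp|$. The hypothesis and (5) give
$$\tfrac12|\mu-f|^2\le3E+\xi|\mu^\perp|\le3E+\xi|f^\perp|+\xi|\mu-f|,$$
which implies the first bound. Keeping only $D(r)\ge\mu_1^2/2-2\Delta$ gives the second. ∎

### A.3 Proof of Theorems 2 and 3: Upper Bounds

**Lemma 3 (Uniform threshold).** W.h.p., every $g\in\mathcal C$ has $\tau(g)\ge\theta_0|g|$. If also $|g|\le\theta_0$, then $F(g)\ge|g|^2/2-\Delta$.

*Proof.* Apply (T3) with $\epsilon^2=\bar\Phi(\theta_0)/4$. The failure probability is $\exp(O(d\log d)-d\log^2d/16)\to0$. So every halfspace of Gaussian measure $\pi\ge\bar\Phi(\theta_0)$ contains at least $V\pi/2-K\ge V\pi/4$ censored rows.

The revealed logit gaps are nonzero, so $g\ne0$. The halfspace $\{w:w\cdot g\ge\theta_0|g|\}$ gives the first claim. The halfspace $\{w:w\cdot g\ge|g|^2\}$ gives
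$$F(g)\ge|g|^2+\log\frac{\bar\Phi(|g|)}4\ge\frac{|g|^2}2-\log(1+\theta_0)-O(1).$$
Since $\log(1+\theta_0)=\Delta/2+O(1)$, the second claim follows. ∎

Taking $g=h$ shows that $|\bar w|\ge\bar w_1\ge\theta_0$. Put $s^2=1-\theta_0^2/|\bar w|^2$. Then $|\hat e|\le1$ and $|\hat e^\perp|\le s$.

**Lemma 4 (Centroid bound).** For $g\in\mathcal C$, let $\Lambda=\log(V/m(g))$, and define $a\in[0,\theta_0]$ by
$$a\theta_0-a^2/2=\min(\Lambda,\theta_0^2/2).$$
For each $\varepsilon>0$, w.h.p. every $g\in\mathcal C$ satisfies
$$\mathrm{KL}(r_g\|\hat r)\le\tfrac12a^2s^2+\varepsilon\theta_0^2s^2+C_\varepsilon\Big(\Delta+\frac d{m(g)}\Big).$$

*Proof.* **Normalizers.** By convexity, (7) extends to real $j\in[-X,X]$ with an extra $1/8$. Condition on $x$ and $Y_A$, which determine $\hat e$. Then $\mathbb Ee^{F(j\hat e)}\le\exp(|j\hat e|^2/2+\Delta+1/8)$. By Markov's inequality and a union bound, w.h.p.
$$F(j\hat e)\le|j\hat e|^2/2+3\Delta\qquad(0\le j\le\lceil\theta_0\rceil).\tag{8}$$

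**An approximate mean.** Write $r=r_g$ and $T=\Delta+d/m(g)$. We claim that some $f$ satisfies
$$|f|\le a,\qquad f\cdot\bar w-\frac{|f|^2}2\ge a\theta_0-\frac{a^2}2-\Delta,\qquad \mu\cdot f-D(r)\ge\frac{|f|^2}2-CT.\tag{9}$$
Both cases below use $g\cdot\bar w\ge\tau(g)$.

If $|g|<a$, take $f=g$. Then (9) follows from (3) and the bound $F(g)\ge|g|^2/2-\Delta$.

If $|g|\ge a$, take $f=ag/|g|$. Lemma 3 gives $f\cdot\bar w\ge a\theta_0$. Let $\ell=\tau(g)-\mu\cdot g$, which is nonnegative. Then $D(r)=\Lambda-\ell$ and $\mu\cdot f\ge a\theta_0-\ell$. Hence
$$\mu\cdot f-D(r)\ge a\theta_0-\Lambda=a^2/2-(\Lambda-\theta_0^2/2)_+.$$
Finally, $\Lambda-\theta_0^2/2=\log(d/m(g))+O(\Delta)\le CT$. This proves (9).

**Distance to the centroid.** Put $\eta=a\theta_0/|\bar w|^2\in[0,1]$, so that $a\hat e=\eta\bar w$. By (9),
$$\begin{aligned}|f-a\hat e|^2&=(1-\eta)|f|^2-2\eta\Big(f\cdot\bar w-\frac{|f|^2}2\Big)+\eta^2|\bar w|^2\\&\le a^2-2\eta a\theta_0+\eta^2|\bar w|^2+2\Delta=a^2s^2+2\Delta.\end{aligned}$$
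Let $j$ be the integer nearest to $a$, and put $\zeta=\theta_0s$. Then $|f-j\hat e|\le as+C\sqrt T$ and $|f^\perp|\le2\zeta+C\sqrt T$. The cap in (1) gives $\xi\le4\sqrt T$. So (6) yields $|\mu-f|^2\le C(T+\zeta\sqrt T)$.

**The loss.** Combining (2), (3), (8) and (9),
$$\begin{aligned}\mathrm{KL}(r\|\hat r)&\le D(r)-\mu\cdot j\hat e+F(j\hat e)+\log(\theta_0+2)\\&\le\tfrac12|f-j\hat e|^2+(\mu-f)\cdot(f-j\hat e)+CT\\&\le\tfrac12a^2s^2+C\big(T+\zeta T^{1/2}+\zeta^{3/2}T^{1/4}\big).\end{aligned}$$
Young's inequality finishes the proof. ∎

We now derive the upper bounds. An estimate with the observed head conditional and tail conditional $q$ has loss $t^*\mathrm{KL}(r_g\|q)$ under normalized access. Under unnormalized access, with tail mass $1/2$, its loss is at most $\log2+t(g)\mathrm{KL}(r_g\|q)$.

**Uniform tail.** The relations (1) also hold on the free sets. For uniform $q$, they give $\mathrm{KL}(r\|q)\le\log(V/m)$ and $t\le\min(1,m/K)$, so $t\log(V/m)\le L+1$. Together with $m(h)\ge cK$, this gives w.h.p.
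$$R_W\le R_{\rm free}\le L+2,\qquad R_W^{\rm norm}\le R_{\rm free}^{\rm norm}\le t^*(L+C).\tag{10}$$
If $K<d/(\log d)^{5/4}$, then $\kappa\to1$, and (10) proves the upper bounds of Theorem 2. If $K\le d/L$, then $\kappa\ge1/3$, and (10) proves the order bounds of Theorem 3.

**Centroid tail.** Suppose $K\ge d/(\log d)^{5/4}$. Then $\theta^2-\theta_0^2=O(\Delta)=o(d/K)$, so Lemma 1(d) gives $s^2=(1+o_P(1))\kappa$. Moreover,
$$\frac d{K\theta}=\frac{\kappa L}\theta\Big(2+\frac d{KL}\Big)=o(\kappa L).\tag{11}$$

For unnormalized access, use $a\le\theta_0$ and $t(g)\,d/m(g)\le d/H$. Lemma 4 gives
$$R_W\le(1+2\varepsilon+o_P(1))\kappa L+C_\varepsilon d/H.$$
For a balanced teacher, $d/H=o_P(\kappa L)$ by Lemma 1(c) and (11). For any teacher with $K>d/L$, we have $d/H\le d/K\le3\kappa L$.

For normalized access, every compatible state has $m(g)=m(h)\ge cK$. This gives the order bound when $K>d/L$. If $\sigma\le\theta+O(1)$, Lemma 1(b) gives $m(h)\ge cK\theta$ and $\Lambda=\sigma\theta-\sigma^2/2+O(1)$ w.h.p. Therefore
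$$(\theta_0-a)^2=(\theta_0^2-2\Lambda)_+=(\theta-\sigma)^2+O(\Delta),$$
so $a=\sigma+O(\sqrt\Delta)$. Lemma 4 and (11) now give $R_W^{\rm norm}\le(1+o_P(1))\,t^*\kappa\sigma^2/2$. ∎

### A.4 Construction of Compatible States

Fix a small $\varepsilon>0$ and a constant $N\ge1$, and put $J=2K+6\log V$. Given $\beta>0$ and a unit vector $\omega\in\ker W_A$, call a distribution $r$ on $A^c$ *$\omega$-aligned* if
$$\mu\cdot\omega\ge(1-\varepsilon)\beta,\qquad|P\mu|\le B:=\varepsilon\beta\sqrt{d/J}.$$
We take $\beta=\min(\sigma,\theta)\sqrt\kappa$ for normalized access and $\beta=\theta\sqrt\kappa$ for unnormalized access. In both cases $\beta^2\asymp\min(\log d,d/K)$. Thus $J=o(d)$ and $J/K=o(\beta^2)$, which gives
$$\beta+\sqrt{d/K}=o(B).\tag{12}$$

Lemma 5 shows that aligned tails in many directions defeat every estimate. Lemma 6 supplies one direction, and Lemma 7 turns it into many.

**Lemma 5 (Many directions force a large loss).** Suppose $\max_u|w_u|^2\le(1+\varepsilon)(d-K)$. Let $\Omega$ be a subset of the unit sphere of $\ker W_A$ with uniform measure at least $e^{-J}$. For every distribution $q$ on $A^c$, there is an $\omega\in\Omega$ such that every $\omega$-aligned $r$ satisfies
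$$\mathrm{KL}(r\|q)\ge(1-C\varepsilon)\beta^2/2.$$
Here $C$ is an absolute constant.

*Proof.* Define
$$\Psi(\omega)=\sup\{\beta\,\mu(r)\cdot\omega-\mathrm{KL}(r\|q):\ |P\mu(r)|\le B\}.$$
If $\Psi\equiv-\infty$, there is nothing to prove. Otherwise $\Psi$ is $\beta B$-Lipschitz on the sphere. The Gibbs variational formula gives $\Psi(\omega)\le\log\sum_uq_ue^{\beta w_u\cdot\omega}$. For uniform $\omega$,
$$\mathbb Ee^{\beta w\cdot\omega}\le\exp\frac{\beta^2|w|^2}{2(d-K)}.$$
Hence $\mathbb E\Psi\le(1+\varepsilon)\beta^2/2$ by Jensen's inequality.

By (T2), the set where $\Psi>\mathbb E\Psi+C\beta B\sqrt{J/d}$ has measure less than $e^{-J}$. So some $\omega\in\Omega$ has $\Psi(\omega)\le(1/2+C\varepsilon)\beta^2$. Every $\omega$-aligned $r$ satisfies $\mathrm{KL}(r\|q)\ge(1-\varepsilon)\beta^2-\Psi(\omega)$. ∎

Below, $r\le Nr'$ is an entrywise inequality between probability vectors.

**Lemma 6 (One direction).** Let $\omega=Ph/|Ph|$. The following hold w.h.p.

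(i) *Normalized access.* Every $r\le2Nr_h$ is $\omega$-aligned.

(ii) *Unnormalized access.* If $\sigma\le\theta+O(1)$, there is a $g\in\mathcal C$ with $t(g)\ge1-\varepsilon$ such that every $r\le Nr_g$ is $\omega$-aligned.

*Proof.* Constants in this proof may depend on $N$ and $\varepsilon$. By Lemma 1(d),
$$\omega_1=|Pe_1|=(1+o_P(1))\sqrt\kappa,\qquad|\omega^\perp|=(1+o_P(1))\sqrt{1-\kappa}.$$
Also $|P\mu|\le|\mu_1||Pe_1|+|\mu^\perp|$. By (12), the condition $|P\mu|\le B$ holds once $\mu_1=O(\theta)$ and $|\mu^\perp|=O(\sqrt{d/K})$.

(i) Put $\lambda=\min(\sigma,\theta)$. By Lemma 1(a) and (b),
$$r_h\le\frac{m(\lambda e_1)}{m(h)}\,r_{\lambda e_1}\le C\theta\,r_{\lambda e_1}.$$
So every $r\le2Nr_h$ has $\mathrm{KL}(r\|r_{\lambda e_1})\le\Delta$ and $\xi=O(\sqrt{d/K})$. By (3) and Lemma 1(b), we may apply (6) with $f=\lambda e_1$ and $E=2\Delta$. This gives $\mu_1=\lambda+O(\sqrt\Delta)$ and $|\mu^\perp|=O(\sqrt{d/K})$.

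Both $\omega$ and $r_h$ are determined by $(x,Y_A)$. Hence $\sum_ur_h(u)|y_u\cdot\omega^\perp|$ has conditional mean at most one. Uniformly over $r\le2Nr_h$, it follows that $\mu^\perp\cdot\omega^\perp=O_P(1)=o_P(\beta)$. Therefore $\mu\cdot\omega=(1+o_P(1))\beta$.

(ii) Put $\lambda=(1-\varepsilon/2)\theta$. The state $g=(\lambda,\delta)$ belongs to $\mathcal C$, with $\tau(g)=\lambda x_*$, whenever $Y\delta$ lies in
$$\mathcal Q=\{z:\ z_v=(\sigma-\lambda)(x_v-x_*)\ \ \forall v\in A,\quad z_u\le\lambda(x_*-x_u)\ \ \forall u\notin A\}.$$
Let $\rho=\sqrt{K\Delta/d}$, which tends to zero. For $t\ge0$ we have $\mathbb E(\rho\gamma_u-t)_+^2\le Ce^{-4t}$, and $4\lambda\ge2\theta$. Therefore
$$\mathbb E_\gamma\operatorname{dist}(\rho\gamma,\mathcal Q)^2\le K+(\sigma-\lambda)^2\sum_{v\in A}(x_v-x_*)^2+C\sum_{u\notin A}e^{2\theta(x_u-x_*)}.$$
The middle term is $O_P(K)$. The last sum is w.h.p. at most $C\sum_ue^{2\theta(x_u-\theta)}\mathbf 1\{x_u\le\theta+1/\theta\}$, whose mean is $O(Ve^{-\theta^2/2}/\theta)=O(K)$.

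So the distance is $O_P(\sqrt K)$, while $\rho|\gamma'|=(1+o_P(1))\sqrt{K\Delta}$. Applying (4) conditionally on $x$, we obtain w.h.p. a state $g=(\lambda,\delta)\in\mathcal C$ with $|\delta|\le\rho$.

By Lemma 1(b), $m(\lambda e_1)\ge Kd^{c}$ w.h.p. The weights $r_{\lambda e_1}$ are independent of $Y$, so
$$\Big|\sum_ur_{\lambda e_1}(u)\,y_u\Big|=O_P\Big(\sqrt{d/m(\lambda e_1)}\Big)=o_P(1/\rho).$$
Jensen's inequality gives $F(g)\ge F(\lambda e_1)-o_P(1)$. Thus $m(g)\ge Kd^c/2$ w.h.p. Since $H=O_P(K\theta)$, we get $t(g)=1-o_P(1)$.

Every $r\le Nr_g$ has $\xi=O(d^{-c/2}\sqrt{d/K})$, so $\xi\rho\to0$. By (3), we may apply (6) with $f=g$ and $E=\Delta$. The first bound gives $|\mu^\perp|\le C(\sqrt\Delta+\xi)=o(\sqrt{d/K})$. The second then gives $\mu_1=\lambda+O(\sqrt\Delta)$. Finally, $(d/K)(1-\kappa)=2\kappa L$, so $|\mu^\perp||\omega^\perp|=o_P(\beta)$. Hence $\mu\cdot\omega=(1-\varepsilon/2+o_P(1))\beta$. ∎

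**Lemma 7 (Many directions).** W.h.p. there is a set $\Omega$ of unit vectors in $\ker W_A$, of measure at least $e^{-J}$, with the following property. Each $\omega\in\Omega$ has a state $g_\omega\in\mathcal C^{\rm norm}$ such that every $r\le Nr_{g_\omega}$ is $\omega$-aligned.

If $\sigma\le\theta+O(1)$, the same holds for unnormalized access, with $g_\omega\in\mathcal C$ and $t(g_\omega)\ge1-\varepsilon$.

*Proof.* The statement is rotation invariant, so we may draw $h$ uniformly from the sphere of radius $\sigma$, independently of $W$. Given $W$, call a state $h'$ on this sphere *good* if the following hold when $h'$ is the teacher:

- the relevant conclusion of Lemma 6;
- $V\bar\Phi(\tau(h')/\sigma)\le2K$ and $|F(h')|\le V$;
- its $K$-th and $(K+1)$-th logits differ by at least $V^{-3}$.

The state $h$ is good w.h.p. The first two conditions follow from Lemmas 6 and 1(a) and the bound $\max_u|x_u|\le X$. The third follows from a union bound over pairs of tokens.

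**Counting.** Fix a set $I$ of $K$ tokens and condition on $(W,W_Ih)$. Then $h$ is uniform on the sphere
$$\Sigma_I=\{h':\ |h'|=\sigma,\ W_Ih'=W_Ih\}.$$
Consider the good points of $\Sigma_I$ whose top set is $I$. Divide them into at most $3V^5$ classes according to the value of $\lfloor V^4F(h')\rfloor$. Call such a point $h'$ *rare* if the points of its class with $F\le F(h')$ have measure less than $e^{-J}$ in $\Sigma_I$. The rare points of a class form an initial segment in the order given by $F$, so they have measure at most $e^{-J}$.

These classes are empty unless $V\bar\Phi(w_v\cdot h/\sigma)\le2K$ for every $v\in I$. That event is determined by $W_Ih$ and has probability $(2K/V)^K$. Summing over $I$ gives
$$\Pr[h\text{ is good and rare}]\le\binom VK\Big(\frac{2K}V\Big)^K3V^5e^{-J}\le\frac{3(2e)^Ke^{-2K}}V\to0.$$
So w.h.p. a subset of $\Sigma_A$ of measure at least $e^{-J}$ consists of good states $h'$ with top set $A$ and
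$$F(h)-V^{-4}\le F(h')\le F(h).$$
The map $h'\mapsto Ph'/|Ph'|$ is a similarity from $\Sigma_A$ onto the unit sphere of $\ker W_A$. Let $\Omega$ be the image of this subset.

**Unnormalized access.** Each such $h'$ has the same top set and head logits as $h$, so it has the same set $\mathcal C$. Its goodness supplies $g_\omega$.

**Normalized access.** Consider $h'+t\omega$ for $0\le t\le V^{-4}$. The head logits do not move. The other logits move by at most $2\sqrt d\,V^{-4}<V^{-3}$, so the state stays in $\mathcal C$. By Jensen's inequality and alignment,
$$F(h'+t\omega)\ge F(h')+t\,\mu(r_{h'})\cdot\omega\ge F(h')+t.$$
Hence some $t$ in this interval gives $F(h'+t\omega)=F(h)$. The resulting state $g_\omega$ lies in $\mathcal C^{\rm norm}$ and satisfies $r_{g_\omega}\le2r_{h'}$. The goodness of $h'$ now gives the alignment. ∎

### A.5 Proof of Theorems 1–3: Lower Bounds and Risk Ratios

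**KL lower bounds.** Let $\hat p$ be any estimate. If $\hat p(A^c)=0$, its loss is infinite. Otherwise apply Lemmas 5 and 7 with $q=\hat p(\cdot\mid A^c)$. For the resulting $\omega$, the chain rule gives
$$\mathrm{KL}(p_{g_\omega}\|\hat p)\ge t(g_\omega)\,\mathrm{KL}(r_{g_\omega}\|q)\ge t(g_\omega)(1-C\varepsilon)\beta^2/2.$$
Since $\varepsilon$ is arbitrary,
$$R_W^{\rm norm}\ge(1-o_P(1))\,t^*\kappa\min(\sigma,\theta)^2/2.$$
If $\sigma\le\theta+O(1)$, we also get $R_W\ge(1-o_P(1))\,\kappa\theta^2/2$. As $\theta^2/2=(1+o(1))L$, these bounds and Appendix A.3 prove Theorem 3 and the two formulas of Theorem 2.

**TV diameter.** Fix $\omega_0\in\Omega$ and apply Lemma 5 with $q=r_{g_{\omega_0}}$ to obtain $\omega$. Suppose that $\sum_u\min(r_{g_\omega}(u),q_u)\ge1/N$. Normalizing this minimum gives a distribution $r$ with $r\le Nr_{g_\omega}$ and $r\le Nq$. Then $r$ is $\omega$-aligned and $\mathrm{KL}(r\|q)\le\log N$. This contradicts Lemma 5, because $\beta\to\infty$.

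So the two tail conditionals overlap by less than $1/N$. The full distributions are then at TV distance at least $t^*(1-1/N)$ under normalized access, and at least $1-\varepsilon-1/N$ under unnormalized access. The diameters are at most $t^*$ and $U_K\le1$, by inclusion in the free sets. Since $N$ and $\varepsilon$ are arbitrary, Theorem 1 follows.

**Risk ratios.** Let $r_S$ be uniform on a uniformly random $n$-element subset $S$ of $A^c$. The mean of $r_S$ is uniform on $A^c$, so every $q$ satisfies
$$\mathbb E_S\,\mathrm{KL}(r_S\|q)\ge\log\frac{V-K}n.$$
Consider a balanced teacher. Under normalized access, take $n=\lceil m(h)\rceil\asymp K\theta$. Under unnormalized access, take $n=\lceil KL\rceil$ and put these $n$ logits at the threshold, so that the tail mass is $n/(H+n)=1-o_P(1)$. In both cases the resulting distributions lie in the closure of the free set, which suffices because KL is lower semicontinuous. With (10), this gives
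$$R_{\rm free}=(1+o_P(1))L,\qquad R_{\rm free}^{\rm norm}=(1+o_P(1))\,t^*L.$$
Both ratios therefore equal $(1+o_P(1))\kappa$.

It remains to compare $\kappa$ with $K_*/(K+K_*)$. If $K\ge d/\log^2d$, then $L=(1+o(1))\log(V/d)$, so the two are asymptotically equal. For smaller $K$, both tend to one. This completes the proof of Theorem 2, and Corollary 1 follows directly. ∎
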